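# A Sharp Knot Threshold for the Functional Double-Sparsity Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally sparse functional regression helps to interpret multi-channel sensor data. It is often computed by expanding each coefficient function in B-splines and replacing its $L^1$ norm by the $\ell_1$ norm of its coefficients. We ask when the number $M$ of knot intervals stops affecting the sampling distribution of the double-sparsity estimator of Cao et al. (2023). When the penalty per observation is fixed, the answer is $M\gg\sqrt n$, whatever the spline degree. Below this threshold the estimator moves quasi-periodically, as $M$ increases, among different Gaussian laws, one for each subset of the zero crossings of its target. The frequencies of these laws are explicit determinants. At the threshold the limits have a lattice of atoms, and above it there is a single Gaussian limit. For $M=\lfloor n^\gamma\rfloor$, the estimate at an irrational crossing has a $\sqrt n$ limit law under some centering if and only if $\gamma>1/2$.

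## 1 Introduction

In scalar-on-function regression with many signals, one wants to know which signals matter and at which times. The FDoS and FadDoS estimators of Cao et al. (2023) address both questions with an $L^1$ penalty and a groupwise Sobolev penalty. Their computation rests on the substitution
$$\int_0^1\Big|\sum_k b_kB_k(t)\Big|\,dt\ \approx\ \frac1M\sum_k|b_k|. \tag{1}$$
Centofanti et al. (2022) use a similar device.

The two sides of (1) behave differently where a function crosses zero, as the second coefficient function in the simulations of Cao et al. does twice. The left side is then smooth in $b$, while the right side has a kink each time the crossing moves by one knot spacing. It is natural to ask whether these kinks become negligible as $M$ grows.

For quadratic penalties, the knots drop out of the first-order asymptotics once their number exceeds a small power of $n$ (Li and Ruppert, 2008; Claeskens et al., 2009). Knight and Fu (2000) give lasso limit laws in fixed dimension. Duval and Peyré (2017) and Poon and Peyré (2019) study fine grids and their continuous limit for targets made of spikes. Tang et al. (2012) find three grid regimes for an isotonic estimator.

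Two lines of work are closest to ours. Christof and Meyer (2019) and Christof and Wachsmuth (2020) show that an undiscretized $L^1$ norm has curvature concentrated on the zero set. Zhou (2014) obtains the finite-dimensional lasso density, with a determinant as Jacobian, by changing variables to the estimate and its subgradient. We use both ideas. Neither line of work describes the dependence on $M$.

This paper makes three contributions. First, we find the exact error of order $1/M$ caused by (1). It is quasi-periodic in $M$, and it determines the crossings at which a coefficient is exactly zero. Second, we compute how often each pattern of such zeros occurs. Third, we derive the limit distributions below, at and above $M\asymp\sqrt n$, and prove that this threshold is sharp. The results allow null covariates, zero subregions and infinitely many crossings.

Section 2 defines the estimator and a limit problem. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the supplementary material.

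## 2 Methodology

### 2.1 The Estimator and Its Target

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_J)$ consists of functions on $[0,1]$. Write $\langle X,\beta\rangle=\sum_j\int X_j\beta_j$. Fix $\varphi>0$ and let $H=H^2[0,1]^J$, with
$$\|v_j\|^2=\|v_j\|_2^2+\varphi\|v_j''\|_2^2,\qquad \|v\|^2=\sum_j\|v_j\|^2,$$
and inner product $(\cdot,\cdot)$. Profiling out the intercept gives the risk $R(\beta)=\frac12\operatorname{Var}(Y-\langle X,\beta\rangle)$. For constants $a_j,c_j>0$, the *target* $u$ minimizes
$$L(\beta)=R(\beta)+\sum_jc_j\|\beta_j\|+\sum_ja_j\|\beta_j\|_1 .$$

Let $B_1,\dots,B_{M+d}$ be the B-splines of degree $d\ge3$ with spacing $\Delta=1/M$ and the usual repeated boundary knots. Let $\xi_k$ be their knot averages, so $\xi_k=(k-\frac{d+1}2)\Delta$ for $d<k\le M$. The *spline target* $\beta^M$ is any minimizer, over $\beta_j=\sum_kb_{jk}B_k$, of
$$L_M(\beta)=R(\beta)+\sum_jc_j\|\beta_j\|+\Delta\sum_{j,k}a_j|b_{jk}| .$$

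The estimator $\hat\beta_n$ minimizes the same criterion with $M=M_n$ and the empirical variance in $R$. It is the estimator of Cao et al., with the remaining integrals evaluated exactly, for $a_j=\lambda_1w_j^{(1)}/n$ and $c_j=\lambda_2w_j^{(2)}/n$. We hold $a_j,c_j,\varphi$ fixed. This covers FDoS, and FadDoS conditionally on weights from a separate pilot sample.

### 2.2 Zero Subregions and Zero Crossings

Put $e=Y-\langle X,u\rangle$, $g_j(t)=\operatorname{Cov}(X_j(t),e)$ and $\mathcal A=\{j:u_j\not\equiv0\}$. For $j\in\mathcal A$, let $Z_j$ be the closure of
$$O_j=\{t\in(0,1): u_j\equiv0\text{ near }t,\ |g_j(t)|<a_j\}.$$
For $j\notin\mathcal A$, let $Z_j=[0,1]$. Define
$$V=\{v\in H: v_j=0\text{ on }Z_j\text{ for all }j\}.$$

A *crossing* is a zero of some $u_j$ in $(0,1)$ with nonzero slope. Index the crossings by a finite or countable set $\mathcal C=\{1,2,\dots\}$. Crossing $i$ has component $j(i)$, location $t_i$ and slope $\sigma_i$. We abbreviate $v_{j(i)}(t_i)$ to $v(t_i)$ and set
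$$m_i=2a_{j(i)}|\sigma_i|,\qquad x_i(v)=-\frac{v(t_i)}{\sigma_i},\qquad \theta_i(M)=Mt_i+\frac{d+1}2 .$$
To first order, adding $v/M$ to $u$ moves crossing $i$ by $x_i(v)$ knot spacings. The *phase* $\theta_i(M)$ locates the crossing among the $\xi_k$. Convergence of phase vectors is understood coordinatewise modulo one, in the compact torus $(\mathbb R/\mathbb Z)^{\mathcal C}$.

### 2.3 The Limit Problem

The Hessian of the smooth part of $L$ and the boundary error of (1) are
$$Q(v)=\operatorname{Var}\langle X,v\rangle+\sum_{j\in\mathcal A}\frac{c_j}{\|u_j\|}\Big(\|v_j\|^2-\frac{(u_j,v_j)^2}{\|u_j\|^2}\Big),$$
$$\ell(v)=\frac d2\sum_ja_j\sum_{t\in\{0,1\}}\operatorname{sgn}(u_j(t))\,v_j(t).$$
We write $Q(v,w)$ for the associated bilinear form.

Let $\Pi$ be the piecewise linear interpolant of $y^2/2$ at the integers. With $\{\cdot\}$ denoting the fractional part, put
$$\psi(\theta,x)=\Pi(\theta+x)-\theta x-\tfrac12\theta^2=\tfrac12x^2+\tfrac12\{\theta+x\}\big(1-\{\theta+x\}\big),$$
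$$\Phi_\theta(v)=\tfrac12Q(v)+\ell(v)+\sum_im_i\,\psi\big(\theta_i,x_i(v)\big). \tag{2}$$
For $f\in H^*$, let $v_{\theta,f}$ minimize $\Phi_\theta-f$ over $V$. We regard $(L^2)^J$ as a dense subspace of $H^*$.

For each $i$, fix a smooth bump $w_i$ in component $j(i)$ that equals $-\sigma_i$ near $t_i$. Choose its support inside $(0,1)$ and free of other zeros of $u_{j(i)}$. At $v=v_{\theta,f}$ define
$$y_i=\theta_i+x_i(v),\qquad q_i=\theta_i-\frac{Q(v,w_i)-f(w_i)}{m_i}. \tag{3}$$
Optimality along $w_i$ gives $q_i\in\partial\Pi(y_i)$, so $(y_i,q_i)$ lies on a staircase with unit steps. At $(\theta,f)$ we call crossing $i$

- *free* if $y_i\notin\mathbb Z$;
- *pinned* if $y_i\in\mathbb Z$ and $|q_i-y_i|<1/2$;
- *tied* otherwise.

When $f$ is not mentioned it is zero, and $S(\theta)$ denotes the set of pinned crossings.

Finally, for $S\subset\mathcal C$, let $V^S=\{v\in V:v(t_i)=0\text{ for }i\in S\}$. Define the linear operators
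$$G^Sf=\operatorname*{arg\,min}_{V^S}\Big(\tfrac12Q-f\Big),\qquad Gf=\operatorname*{arg\,min}_{V}\Big(\tfrac12Q+\tfrac12\sum_im_ix_i^2-f\Big).$$

## 3 Asymptotic Properties

We use the following assumptions.

**(A.1)** Each $X_j$ has continuous paths, and $E\|X_j\|_\infty^4+EY^4<\infty$.

**(A.2)** The target $u$ is unique. For $j\notin\mathcal A$, we have $\int g_jv<a_j\|v\|_1+c_j\|v\|$ for all $v\ne0$. For $j\in\mathcal A$, every zero of $u_j$ is a crossing or belongs to $Z_j$.

**(A.3)** The numbers $1,t_1,t_2,\dots$ are linearly independent over $\mathbb Q$.

Assumption (A.2) asks for nondegenerate zeros and strict optimality conditions. Assumption (A.3) is used only in the last statement of Theorem 2. Lemma 1 shows that the objects of Section 2.3 are well defined.

Let $S_M$ be the set of crossings $i$ at which $\beta^M$ has a coefficient $b_{j(i)k}=0$ with $|\xi_k-t_i|\le M^{-1/2}$.

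**Theorem 1 (Quasi-periodic expansion).** *Under (A.1) and (A.2),*
$$\big\|M(\beta^M-u)-v_{\theta(M),0}\big\|\to0 .$$
*Suppose that $\theta(M)\to\theta$ along a subsequence. If $i$ is free at $\theta$, then eventually $i\notin S_M$. If $i$ is pinned at $\theta$, then eventually $i\in S_M$, and exactly one coefficient near $t_i$ vanishes.*

A single zero coefficient creates no zero subregion, so pinning does not show in a plot of the curve. The next theorem says how often it occurs. Put
$$K_{ik}=\sqrt{m_im_k}\;x_i(Gx_k).$$

**Theorem 2 (Frequency of pinning).** *Assume (A.1) and (A.2), and let $\Theta$ be uniform on the torus. Almost surely no crossing is tied at $\Theta$. For every finite $A\subset\mathcal C$,*
$$P\big(A\subset S(\Theta)\big)=\det(K_{ik})_{i,k\in A},$$
*and every pattern of pinned and free crossings on $A$ has positive probability. If (A.3) also holds, then*
$$\lim_{N\to\infty}\frac1N\#\{M\le N:A\subset S_M\}=\det(K_{ik})_{i,k\in A}.$$

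Theorems 1 and 2 involve no sampling. They also apply to the empirical law of a fixed data set satisfying the assumptions, with any tuning parameters and adaptive weights. They then describe how the selected coefficients change as knots are added.

We turn to the sampling distribution. Let $W$ be the centered Gaussian element of $(L^2)^J$ with the covariance of $(X-EX)(e-Ee)$. Call $W$ *nondegenerate* if this covariance is injective. This holds in the functional linear model when $X$ has injective covariance and the noise is independent with positive variance.

**Theorem 3 (Limit distributions).** *Assume (A.1) and (A.2), and let $M_n\to\infty$. The following limits hold in $H$.*

1. *If $M_n/\sqrt n\to0$ and $\theta(M_n)\to\theta$, with no crossing tied at $\theta$, then*
$$\sqrt n(\hat\beta_n-\beta^{M_n})\xrightarrow{d}G^{S(\theta)}W.$$
2. *If $M_n/\sqrt n\to\kappa\in(0,\infty)$ and $\theta(M_n)\to\theta$, then*
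$$\sqrt n(\hat\beta_n-u)\xrightarrow{d}\kappa^{-1}v_{\theta,\kappa W}.$$
*For nondegenerate $W$, the value of this limit at $t_i$ has an atom at every point of $\kappa^{-1}\sigma_i(\theta_i+\mathbb Z)$.*
3. *If $M_n/\sqrt n\to\infty$, then $\sqrt n(\hat\beta_n-u)\xrightarrow{d}GW$.*

For nondegenerate $W$, the variable $(G^SW)(t_i)$ has variance zero exactly when $i\in S$, because $w_i\in V^S$ otherwise. Thus $N$ crossings produce $2^N$ different Gaussian laws in the first regime. They differ in covariance, so correcting the bias cannot reconcile them.

**Theorem 4 (Sharp threshold).** *Assume (A.1) and (A.2). Let $W$ be nondegenerate, and suppose that some crossing location, say $t_1$, is irrational. Let $M_n=\lfloor n^\gamma\rfloor$ with $\gamma>0$. There exist constants $\mu_n$ for which $\sqrt n(\hat\beta_n(t_1)-\mu_n)$ converges in distribution if and only if $\gamma>1/2$.*

The knot numbers considered by Cao et al. have $\gamma<1/4$. Their theory lets the penalty per observation vanish, so it concerns a different regime from Theorems 3 and 4.

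## 4 Examples

### 4.1 A Single Crossing

Suppose there is one crossing, and drop its index. Put $\Lambda=m\,x(G^\emptyset x)$. Then $K=\Lambda/(1+\Lambda)$ and $x(GW)=(1-K)\,x(G^\emptyset W)$. By (S5) below, the crossing is pinned exactly when
$$\operatorname{dist}\big(\theta-(1-K)\,x(G^\emptyset\ell),\ \mathbb Z\big)<K/2 .$$

Let $\nu^2$ be the asymptotic variance at the crossing when $M_n\gg\sqrt n$. For $M_n\ll\sqrt n$, the variance is $0$ in the pinned case and $\nu^2/(1-K)^2$ in the free case. For an irrational crossing, these occur for proportions $K$ and $1-K$ of all knot numbers.

### 4.2 Models Satisfying the Assumptions

Take $J=1$ and $Y=\langle X,\beta_0\rangle+\varepsilon$, with independent noise of positive variance and injective covariance operator $\Gamma$. The target is then unique.

Suppose that $\beta_0\in H$ has only interior simple zeros, and let $a=c\to0$. The inequality $L(u)\le L(\beta_0)$ gives weak convergence $u\to\beta_0$ and convergence of the norms. Hence $u\to\beta_0$ in $C^1$, and (A.2) holds for small $a=c$.

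Here $L$ is $C^2$ near $u$. By the implicit function theorem, the derivative of $(t_i)$ with respect to $\beta_0$ is $(x_i\circ G\Gamma)$. This map is onto because $\Gamma$ has dense range. Locally, (A.3) therefore fails only on countably many hypersurfaces.

In particular, let $\beta_0(t)=t-\frac12$ and let the law of $X$ be invariant under $t\mapsto1-t$. By symmetry the crossing is at $\frac12$ and $x(G^\emptyset\ell)=0$. For $M_n\ll\sqrt n$, the asymptotic variance of $\hat\beta_n(\frac12)$ is then zero when $M_n+d$ is odd and positive when it is even.

Zero subregions are also covered. Fuller's equation $u''''=-\operatorname{sgn}u$ has a solution that vanishes on a half-line and has simple zeros accumulating at its end (Zelikin and Borisov, 1994). Place that end inside $(0,1)$, and continue one positive lobe smoothly so that $u$ stays positive and is linear near $1$. Set
$$a=\frac{c\varphi}{\|u\|},\qquad g=a\operatorname{sgn}u+\frac{c}{\|u\|}(u+\varphi u'''').$$
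Then $g$ is continuous and vanishes on the zero subregion. A Gaussian design with $\Gamma g=g$ and $\beta_0=u+g$ has target $u$ and satisfies (A.2). This is why we allow infinitely many crossings.

## 5 Conclusion

Replacing the $L^1$ norm by a norm of spline coefficients has a first-order statistical effect at zero crossings. The effect disappears when the sampling error of a crossing, of order $n^{-1/2}$, spans many knot intervals. With fewer knots, the limit law depends on the fractional parts of $Mt_i$. We have not treated vanishing penalties, or the additional sampling variation of weights estimated from the same sample.

---

# Supplementary Material

## S1 Auxiliary Results

Assume (A.1) and (A.2) throughout. We omit $j$ when working in one component. Let $H_{\mathcal A}$ be the subspace of $H$ on which the components outside $\mathcal A$ vanish. Let $U_\delta$ be the $\delta$-neighborhood of $Z_j$. Let $V_0$ consist of the smooth elements of $V$ that vanish near each $Z_j$.

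### S1.1 The Limit Problem

**Lemma 1.**

(a) *Crossings accumulate only in the sets $Z_j$, and $\sum_im_i<\infty$.*

(b) *$Q$ is coercive on $H_{\mathcal A}$.*

(c) *Every $v\in V$ is a limit of $v^r\in V_0$ satisfying $|v^r(t_i)|\le|v(t_i)|$ for all $i$.*

(d) *The minimizer $v_{\theta,f}$ exists, is unique, and is continuous in $(\theta,f)$. Also $\|v_{\theta,f}\|\le C(1+\|f\|)$.*

*Proof.* (a) An accumulation point of zeros is not a crossing, so it lies in $Z_j$. By Rolle's theorem, $u_j'$ vanishes between any two crossings. Hence $\sum_{j(i)=j}|\sigma_i|\le\|u_j'\|_\infty+\|u_j''\|_1$.

(b) The second term of $Q$ controls the squared distance to the finite-dimensional space $\{(r_ju_j)_j:r_j\in\mathbb R\}$. If $Q(v)=0$ for some $v\neq0$ in that space, then $L(u+\tau v)$ is affine, and hence constant, for small $|\tau|$. This contradicts uniqueness.

(c) Take a smooth $0\le\chi\le1$ that is zero on $U_\delta$ and one off $U_{3\delta}$, with $|\chi^{(r)}|\le C\delta^{-r}$ for $r=1,2$. Since $v=v'=0$ on $Z_j$, Poincaré's inequality on the components of $U_{3\delta}\setminus Z_j$ gives
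$$\|(1-\chi)v\|\le C\|v''\|_{L^2(U_{3\delta}\setminus Z_j)}\to0.$$
Approximate $\chi v$ by smooth functions vanishing on $U_{\delta/2}$. Restore its values at the finitely many remaining crossings by adding small multiples of the $w_i$.

(d) By (b), $\Phi_\theta$ is uniformly strongly convex, and it is lower semicontinuous. Its domain does not depend on $\theta$. On that domain,
$$|\Phi_\theta-\Phi_{\theta'}|\le\tfrac12\sum_im_i\operatorname{dist}(\theta_i-\theta_i',\mathbb Z).$$
Together with $\psi\geq 0$ and $\Phi_\theta(0)\le\sum_im_i/8$, this gives all the claims. ∎

### S1.2 Spline Approximation

We use the following standard facts (de Boor, 2001).

- For $d<k\le M$, $B_k(t)=B(M(t-\xi_k))$, where $B$ is the centered cardinal B-spline, an even probability density.
- For $k\le d$, $\int B_k=k\Delta/(d+1)$, and symmetrically at the right endpoint. In particular, $\|\beta\|_1\le\Delta\sum_k|b_k|$.
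- Local $L^p$ norms of a spline are equivalent to the $\Delta$-weighted $\ell_p$ norms of its coefficients. Derivatives correspond to scaled differences of coefficients.
- The coefficients of a spline $v$ satisfy $|b_k(v)-v(\xi_k)|\le C\Delta\|v\|$.

Put $F=R+\sum_{j\in\mathcal A}c_j\|\beta_j\|$, which is smooth near $u$ in $H_{\mathcal A}$ with Hessian $Q$ at $u$. Optimality gives functions $s_j$ with $|s_j|\le1$, $s_ju_j=|u_j|$ and
$$F'(u)v=-\sum_ja_j\int s_jv_j .$$
Consequently $u_j''''$ is bounded, and $u_j''=u_j'''=0$ at both endpoints.

Let $Tv=\sum_kv(\xi_k)B_k$. Then
$$\|Tu-u\|=O(\Delta^2),\qquad \|Tw-w\|\to0\quad\text{for smooth }w. \tag{S1}$$
Indeed, $T$ reproduces linear functions, which gives uniform errors $O(\Delta^2)$. On interior knot intervals, $Tp-p=(d+1)\Delta^2p''/24$ for cubic $p$, and this has zero second derivative. Taylor's formula and $|B_k''|\le C\Delta^{-2}$ give $(Tu-u)''=O(\Delta^2)$ there. The same bound holds near the endpoints, where the cubic Taylor polynomial of $u$ is linear. For $w$, the second derivative error is instead $O(1)$ on boundary layers of length $O(\Delta)$, which suffices.

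### S1.3 Consistency and Exact Zeros

Consider a sequence with $M\to\infty$ and $\epsilon\to0$, together with risks $\tilde R$ of other laws satisfying (A.1). Call it *admissible with limit $f$* if the following hold.

- The variance of $Y$ and the covariance functions of $(X,Y)$ converge uniformly to the original ones.
- The covariance operator of $X$ differs from the original by $O(\epsilon)$ in operator norm.
- The residual covariance $\tilde g$ at $u$ satisfies $(\tilde g-g)/\epsilon\to f$ in $(L^2)^J$.

Write $\tilde L_M$ for the resulting criterion and $\tilde\beta$ for any of its minimizers.

The choice $\tilde R=R$ is admissible with $f=0$. For empirical risks, apply the law of large numbers in spaces of continuous functions, the Hilbert space central limit theorem and Skorokhod's representation. We may then take the sequence to be almost surely admissible with $\epsilon=n^{-1/2}$ and $f=W$. It thus suffices to argue deterministically.

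**Lemma 2.** *Along an admissible sequence, $\tilde\beta\to u$ in $H$, and eventually $\tilde\beta\in H_{\mathcal A}$. For each compact subset of $O_j$, all coefficients with $\xi_k$ in that subset eventually vanish.*

*Proof.* The minimizers are bounded. Comparison with $Tu$ gives $\limsup L(\tilde\beta)\le L(u)$. By lower semicontinuity and uniqueness, $\tilde\beta\rightharpoonup u$ and each term of $L$ converges. Hence the convergence is strong. The residual covariance $\bar g$ at $\tilde\beta$ then tends uniformly to $g$.

Let $j\notin\mathcal A$. By (A.2) and weak compactness, there is $\eta>0$ such that eventually
$$\int\bar g_jv\le(1-\eta)(a_j\|v\|_1+c_j\|v\|)\quad\text{for all }v.$$
Optimality under rescaling of $\tilde\beta_j$ gives $\int\bar g_j\tilde\beta_j\ge a_j\|\tilde\beta_j\|_1+c_j\|\tilde\beta_j\|$. So $\tilde\beta_j=0$.

For the last claim we use a discrete form of the energy method for compact supports (compare Bernis, 1982). Fix $j\in\mathcal A$ and write $\beta=\tilde\beta_j$. Freeze $\bar g$ and $\alpha=c_j/\|\beta\|$. Then $\beta$ minimizes the convex function
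$$\frac\alpha2\|\beta\|^2+\sum_k\Big(a\Delta|b_k|-b_k\int\bar gB_k\Big), \tag{S2}$$
because the optimality conditions agree.

Let $[t-2\rho_0,t+2\rho_0]\subset O_j$. For B-splines supported in this interval, the $k$th summand is eventually at least $\eta\Delta|b_k|$, for some $\eta>0$. Put
$$\mathcal E(\rho)=\int_{t-\rho}^{t+\rho}\big(|\beta''|^2+|\beta|\big),$$
so that $\mathcal E(\rho_0)\to0$.

Take $\rho\le\rho_0$ and $\delta<\rho$ with $\delta\ge\max\{C\Delta,\mathcal E(\rho)^{1/5}\}$. Multiply $b_k$ by $\chi(\xi_k)$, where $\chi$ is a smooth cutoff that is zero within distance $\rho-2\delta/3$ of $t$ and one beyond distance $\rho-\delta/3$. No summand of (S2) increases. The new spline vanishes within distance $\rho-\delta$ of $t$ and is unchanged beyond distance $\rho$.

Let $\Omega$ be the union of the two intervening intervals, and let $D=\mathcal E(\rho)-\mathcal E(\rho-\delta)$. Minimality and the product rule for differences give
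$$\mathcal E(\rho-\delta)\le C\int_\Omega\big(|\beta''|^2+\delta^{-2}|\beta'|^2+\delta^{-4}\beta^2\big)\le C(D+\delta^{-5}D^2)\le CD.$$
The middle step is the interpolation inequality on intervals of length $\delta$. Thus $\mathcal E(\rho-\delta)\le\vartheta\,\mathcal E(\rho)$ for a constant $\vartheta<1$.

Iterate with $\delta_r=\max\{C\Delta,(\vartheta^r\mathcal E(\rho_0))^{1/5}\}$ for $O(\log M)$ steps. The total loss of radius tends to zero, so eventually $\mathcal E(\rho_0/2)\le M^{-6}$. For $|\xi_k-t|\le\rho_0/3$ this gives $|(\beta,B_k)|=O(M^{-3/2})$. But $b_k\ne0$ would force $\alpha|(\beta,B_k)|\ge\eta\Delta$. Hence $b_k=0$, and a finite covering completes the proof. ∎

### S1.4 Local Expansion

**Lemma 3.** *Consider an admissible sequence with limit $f$.*

(a) *If $M\epsilon\to\kappa\in[0,\infty)$ and $\theta(M)\to\theta$, then $M(\tilde\beta-u)\to v_{\theta,\kappa f}$.*

(b) *If $M\epsilon\to\infty$, then $(\tilde\beta-u)/\epsilon\to Gf$.*

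(c) *In case (a), put $y=\theta_i(M)+x_i(v_{\theta,\kappa f})$. If $i$ is free at $(\theta,\kappa f)$, then eventually $b_k(\tilde\beta)$ has the strict sign of $\sigma_i(k-y)$ for all $\xi_k$ in a fixed neighborhood of $t_i$. If $i$ is pinned, the same holds except that the coefficient with index nearest to $y$ is zero.*

*Proof.* **Step 1: decomposition.** Put $s_{jk}=M\int s_jB_k\in[-1,1]$. For splines in $H_{\mathcal A}$,
$$L_M(\beta)-L(u)=F(\beta)-F(u)-F'(u)(\beta-u)+\Delta\sum_{j,k}a_j\big(|b_{jk}|-s_{jk}b_{jk}\big).$$

Let $h=\Delta$ in case (a) and $h=\epsilon$ in case (b). Write $\beta=Tu+hv$ with $h\|v\|\to0$. At an endpoint where $u_j\ne0$, the $d$ boundary terms are affine in $v$, with total weight $\sum_{k\le d}(1-\frac k{d+1})=\frac d2$. By (S1),
$$h^{-2}\tilde L_M(\beta)=\text{const}+\tfrac12Q(v)+\frac\Delta h\ell(v)-\frac\epsilon hf(v)+E_M(v)+o(1+\|v\|^2). \tag{S3}$$
Here
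$$E_M(v)=\Delta h^{-2}{\sum}'a_j\big(|b_{jk}|-s_{jk}b_{jk}\big),$$
and the prime omits those boundary terms. Every term of $E_M$ is nonnegative.

**Step 2: one crossing.** Let $v$ be bounded in $H$. Terms at a fixed positive distance from the zeros of $u_j$ eventually vanish. Near $t_i$, only indices with $|\xi_k-t_i|=O(h)$ contribute. For these,
$$s_k=\operatorname{sgn}(\sigma_i)\,\bar s_k,\qquad \bar s_k=\int\operatorname{sgn}(z-\theta_i(M))\,B(z-k)\,dz.$$
We claim that
$$\sum_{k\in\mathbb Z}\big(\bar s_k-\operatorname{sgn}(k-y)\big)=2\big(\lfloor y\rfloor+\tfrac12-\theta_i(M)\big),\qquad y\notin\mathbb Z. \tag{S4}$$
Sum over $|k|\le N$ with $N$ large. The signs add to $-2\lfloor y\rfloor-1$. The function $\sum_{|k|\le N}B(z-k)$ is even and equals one between $0$ and $\theta_i(M)$, so the $\bar s_k$ add to $-2\theta_i(M)$. This proves (S4).

In case (a), $Mb_k=\sigma_i(k-y)+o(1)$ with $y=\theta_i(M)+x_i(v)$. Crossing $i$ therefore contributes
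$$\tfrac12m_i\sum_k\big(|k-y|-\bar s_k(k-y)\big)+o(1).$$
By (S4), the main term has derivative $m_i(\Pi'(y)-\theta_i(M))$ in $y$. So the contribution equals
$$m_i\big[\psi(\theta_i,x_i(v))+\zeta(\theta_i)\big]+o(1),$$
where $\zeta$ is continuous, periodic and independent of $v$.

In case (b), the contribution is a Riemann sum with mesh $\Delta/h\to0$. Up to $o(1)$ it equals
$$a\int\Big(|\sigma_iz+v(t_i)|-\operatorname{sgn}(\sigma_iz)\big(\sigma_iz+v(t_i)\big)\Big)dz=\tfrac12m_ix_i(v)^2 .$$

**Step 3: the terms near $Z_j$.** Let $v=Tw$ with $w\in V_0$. For small $\delta$, we have $b_k=u(\xi_k)$ whenever $\xi_k\in U_\delta$. The corresponding term vanishes unless the support of $B_k$ contains a zero $z$ of $u$. In that case
$$|u(\xi_k)|\le C\Delta\Big(|u'(z)|+\int_{\operatorname{supp}B_k}|u''|\Big).$$
The supports have bounded overlap, $u'=0$ on $Z_j$, and eventually $h\ge\Delta$. So these terms total at most
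$$C\sum_{t_i\in U_{2\delta}}|\sigma_i|+C\int_{U_{2\delta}}|u''|.$$
This tends to zero with $\delta$, by Lemma 1(a) and because $u''=0$ almost everywhere on $Z_j$. Hence $E_M(Tw)$ converges to the sum over all crossings of the limits in Step 2.

**Step 4: convergence of minimizers.** Let $\tilde v=(\tilde\beta-Tu)/h$. By Lemma 2, (S3) applies to $\tilde v$. Comparison with $v=0$ shows that $\tilde v$ is bounded. Take a subsequence converging weakly, and hence in $C^1$, to $v$. Lemma 2 gives $v\in V$.

Put $\Psi=\Phi_\theta-\kappa f$ in case (a), and $\Psi=\frac12Q+\frac12\sum_im_ix_i^2-f$ in case (b). Bound $E_M(\tilde v)$ below by the contributions of finitely many crossings, and then let their number grow. Compare with $Tw$ using Step 3. In case (a), the finite constant $\sum_im_i\zeta(\theta_i)$ cancels. We obtain
$$\Psi(v)+\tfrac12\limsup Q(\tilde v-v)\le\Psi(w)\qquad\text{for all }w\in V_0.$$
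By Lemma 1(c) and dominated convergence, $\inf_{V_0}\Psi=\min_V\Psi$. So $v$ is the minimizer and the convergence is strong. With (S1), this proves (a) and (b).

**Step 5: exact zeros.** The sign statements in (c) follow from Step 2. Let $i$ be pinned, and suppose that the exceptional coefficient is nonzero along a subsequence. The signs near $t_i$ are then those of $\sigma_i(k-q)$ for a half-integer $q$, and $\tilde L_M$ is differentiable along $Tw_i$. Multiply this derivative by $M$ and use (S4):
$$0=Q(v,w_i)-\kappa f(w_i)+m_i\big(q-\theta_i(M)\big)+o(1).$$
By (3), $q_i$ is then a half-integer. This contradicts pinning. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1

Apply Lemma 3(a) and (c) with $\tilde R=R$. Every subsequence has a further subsequence on which the phases converge. The expansion along the full sequence follows from Lemma 1(d). ∎

### S2.2 Proof of Theorem 2

Fix a finite $N\le|\mathcal C|$, and replace $\psi(\theta_i,x_i)$ in (2) by $x_i^2/2$ for $i>N$. Let $G_Nf$ minimize $\frac12Q+\frac12\sum_{i>N}m_ix_i^2-f$ over $V$. Define the $N\times N$ matrices
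$$\Lambda_{ik}=\sqrt{m_im_k}\,x_i(G_Nx_k),\qquad \bar\Lambda_{ik}=m_k\,x_i(G_Nx_k).$$
They are diagonally similar, so they have the same principal minors. The bumps $w_i$ show that the functionals $x_i$ are linearly independent. Hence $\Lambda$ is positive definite.

The optimality condition of the truncated problem is
$$v=-G_N\Big(\ell+\sum_{i\le N}m_i(q_i-\theta_i)x_i\Big),\qquad q_i\in\partial\Pi(y_i).$$
Applying $x=(x_1,\dots,x_N)$ gives
$$(I+\bar\Lambda)\theta=y+\bar\Lambda q+x(G_N\ell). \tag{S5}$$
Conversely, any $N$ points $(y_i,q_i)$ on the staircase determine $\theta$ through (S5), and the displayed $v$ is then optimal. So (S5) is a bijection from the product of $N$ staircases onto $\mathbb R^N$. Adding an integer vector to both $y$ and $q$ adds it to $\theta$.

Modulo integers, each staircase has one horizontal and one vertical unit segment. The torus is therefore tiled by $2^N$ parallelepipeds. On the tile with pinned set $S$, the coordinates $(q_S,y_{S^c})$ range over a unit cube. By (S5), this tile has volume
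$$\frac{\det\Lambda_{SS}}{\det(I+\Lambda)}>0.$$

A random set with these probabilities contains $A$ with probability equal to the principal $A$-minor of $\Lambda(I+\Lambda)^{-1}$ (Kulesza and Taskar, 2012). By the Woodbury identity, this matrix is $(K_{ik})_{i,k\le N}$. Given the pinned set, the points $(y_i,q_i)$ are independent and uniform on their segments.

It follows that the law of $(y_i,q_i)_{i\in A}$, modulo integers, is the same for all $N\ge\max A$. Truncation changes $\Phi_\theta$ by at most $\sum_{i>N}m_i/8$. So the truncated minimizers converge, and by (3) so do the points $(y_i,q_i)$. The same law therefore holds without truncation. This proves the statements about $\Theta$.

Under (A.3), Weyl's criterion shows that $\theta(M)$ is equidistributed. The sets
$$\{\theta:A\subset S(\theta)\}\qquad\text{and}\qquad\{\theta:\text{some }i\in A\text{ is free}\}$$
are disjoint and open, and their union has measure one. By Theorem 1, $A\subset S_M$ holds for all large $M$ with $\theta(M)$ in a given compact subset of the first set. It fails for all large $M$ with $\theta(M)$ in a given compact subset of the second. Exhausting both sets by the interiors of compact subsets gives the frequency. ∎

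### S2.3 Proof of Theorem 3

The convergence in parts 2 and 3 is Lemma 3(a) and (b).

**The atoms in part 2.** Fix $\theta$, a crossing $i$ and an integer $k$. Obtain $\Phi^\circ\le\Phi_\theta$ by replacing $\Pi(y_i)$ with its supporting line $ky_i-k^2/2$. Let $v^\circ$ minimize $\Phi^\circ$ subject to $y_i=k$.

For a Lagrange multiplier $\tau$, the point $v^\circ$ minimizes $\Phi^\circ-\tau x_i$. It also minimizes $\Phi_\theta-\tau x_i$, since the two functions agree at $v^\circ$. Differentiating $\Phi^\circ-\tau x_i$ along $w_i$ gives $q_i=k$.

So the set of $f\in H^*$ for which $i$ is pinned with $y_i=k$ is nonempty. It is open by Lemma 1(d). A nondegenerate $W$ has full support in $H^*$, so $\kappa W$ lies in this set with positive probability.

**Part 1.** Take two admissible sequences with the same $M$ and $\epsilon$, where $M\epsilon\to0$ and $\theta(M)\to\theta$. Let $f$ be the difference of their limits, and put $z_M=(\tilde\beta^{(1)}-\tilde\beta^{(2)})/\epsilon$. Let $\varsigma^{(r)}_{jk}\in\partial|b_{jk}^{(r)}|$ be the subgradients in their optimality conditions. Subtracting these conditions gives, for every spline $w\in H_{\mathcal A}$,
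$$Q(z_M,w)-f(w)+\frac\Delta\epsilon\sum_{j,k}a_j\big(\varsigma^{(1)}_{jk}-\varsigma^{(2)}_{jk}\big)b_{jk}(w)=o\big((1+\|z_M\|)\|w\|\big). \tag{S6}$$
Here we used Lemma 2 and the $O(\epsilon)$ bound on the covariance operators.

For $w=z_M$ the sum is nonnegative. Hence $z_M$ is bounded and
$$Q(z_M)\le f(z_M)+o(1). \tag{S7}$$
Let $z$ be a weak subsequential limit. Then $z\in V$ by Lemma 2. Lemma 3(c) applies to both sequences with $\kappa=0$, and gives two facts that hold even if other crossings are tied.

- **(P)** If $i$ is pinned, the same coefficient near $t_i$ vanishes in both solutions. Hence $z(t_i)=0$.
- **(F)** If $i$ is free, the signs agree on the support of $w_i$. Taking $w=Tw_i$ in (S6) gives $Q(z,w_i)=f(w_i)$.

Now suppose there are no ties, and let $S=S(\theta)$. By (P), $z\in V^S$. Take $w\in V_0\cap V^S$, whose support contains finitely many crossings. For each pinned one, add an $o(1)$ multiple of $Tw_i$ to $Tw$ to cancel the coefficient at the pinned index. The two solutions have the same strict sign wherever the resulting spline has a nonzero coefficient. So (S6) gives $Q(z,w)=f(w)$.

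By Lemma 1(c), $z=G^Sf$. Then (S7) gives $\limsup Q(z_M)\le f(z)=Q(z)$, so the convergence is strong. Taking the empirical risk for the first sequence and $R$ for the second proves part 1. ∎

### S2.4 Proof of Theorem 4

For $\gamma>1/2$, apply Theorem 3(3). Now let $\gamma\le1/2$, so that $M_n$ takes every positive integer value. Suppose that suitable constants $\mu_n$ exist.

Choose a $\mathbb Q$-linear map $\pi:\mathbb R\to\mathbb R$ with $\pi(1)=0$ and $\pi(t_1)=1$. Put
$$\theta^\tau_i=\tfrac{d+1}2+\tau\,\pi(t_i),\qquad\tau\in\mathbb R.$$
Any finite integer relation $\sum_ik_it_i\in\mathbb Z$ implies $\sum_ik_i\pi(t_i)=0$. By Kronecker's theorem, every $\theta^\tau$ is therefore a subsequential limit of $\theta(M_n)$.

**The case $\gamma<1/2$.** Take $f=0$. As $\tau$ varies, $(y_1,q_1)$ moves continuously and $y_1-\tau$ stays bounded, by Lemma 1(d). The path covers the whole staircase. Hence crossing 1 is pinned at some $\theta^\tau$ and free at another.

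Along a subsequence of the pinned kind, (P) gives $\sqrt n(\hat\beta_n-\beta^{M_n})(t_1)\to0$ in probability. The assumed limit law must then be a point mass. Thus, for an independent copy $\hat\beta_n^\dagger$,
$$\sqrt n(\hat\beta_n-\hat\beta_n^\dagger)(t_1)\to0\quad\text{in probability along the full sequence.} \tag{S8}$$

Along a subsequence of the free kind, apply (S6) to the two samples, with $f=W-W^\dagger$. For every $\eta>0$, the event $\|f-x_1\|_{H^*}<\eta$ has positive probability.

Suppose that on this event a weak limit $z$ has $z(t_1)=0$. Then (S7) gives $Q(z)\le f(z)\le\eta\|z\|$, so $\|z\|\le C\eta$. But (F) gives
$$C\eta\ge Q(z,w_1)=f(w_1)\ge1-\eta\|w_1\|,$$
which is impossible for small $\eta$. So $\liminf|z_M(t_1)|>0$ with positive probability, contradicting (S8).

**The case $\gamma=1/2$.** Let $y(\tau)$ be the value of $y_1$ at $(\theta^\tau,W)$. By Theorem 3(2), each $\sigma_1(\theta_1^\tau-y(\tau))$ is a subsequential limit in law of $\sqrt n\,\hat\beta_n(t_1)$. Our assumption forces these laws to be translates of one another. Therefore
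$$y(\tau)\overset d=y(0)+r(\tau),\qquad r(\tau)=Ey(\tau)-Ey(0).$$

By Lemma 1(d) and dominated convergence, $r$ is continuous and $r(\tau)-\tau$ is bounded. So $r$ takes every real value. By Section S2.3, each $y(\tau)$ has an atom at $0$. Hence $y(0)$ has an atom at every real number, which is impossible. ∎
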